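\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath, amssymb, amsthm, mathtools, cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{remark}{Remark}

\newcommand{\B}{\mathcal B}
\newcommand{\by}{\boldsymbol{y}}
\newcommand{\defeq}{\coloneqq}
\newcommand{\myqed}{\hfill$\blacktriangle$}

\begin{document}

\title{Zero-Error Communication over\\Duplication Channels with Feedback}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In the $q$-ary $(\ell,r)$-duplication channel, each input symbol may be
followed by up to $r$ extra copies of the last $\ell$ symbols. We ask how fast
one can communicate over this channel without error if the transmitter observes
the output through a noiseless feedback link with a delay of $d$ input symbols.
The zero-error capacity is determined for all $q,\ell,r,d$. For finite $r$ it
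is strictly decreasing in $d$. In the binary $(1,1)$ channel it falls from the
logarithm of the golden ratio, $0.694$ bits, at $d=0$ to the known value
$0.602$ without feedback. More generally, for every finite $d$ and every
$\tau>0$, we determine the largest asymptotic rate of length-$n$ feedback codes
that correct $\tau n$ duplications. The same formula with $d=\infty$ gives the
list-decoding capacity without feedback. It also shows that, in the binary
$(1,1)$ channel without feedback, correcting $n/3$ duplications costs as much
rate as correcting all of them.
\end{abstract}

\section{Introduction and Preliminaries}

\IEEEPARstart{D}{uplication} errors occur when a receiver reads some symbols
more than once because its clock runs ahead of the transmitter's. They are
among the few synchronization errors for which the limits of error-free
communication are known. Kova\v{c}evi\'c \cite{kov} found the zero-error
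capacity when at most $r$ copies are inserted at each position. His optimal
codes use run lengths that grow geometrically, because the uncertainty in the
received length of a run is proportional to its transmitted length.

In the paper that introduced zero-error capacity, Shannon \cite{shannon} also
studied the effect of feedback. We ask what feedback does for the duplication
channel. The channel is memoryless on runs, and a transmitter that adapts only
between runs gains no zero-error capacity (Remark~\ref{rem:blocks}). But a
transmitter can also watch a run grow and decide when to end it. It then
chooses a stopping rule instead of a run length, and the errors affect both the
output and the time spent producing it. The difficulty is to show that no
stopping rule does better than a simple threshold.

We prove this for every feedback delay. As a result we obtain the zero-error
capacity and, for every finite delay, the entire trade-off between the rate and
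the fraction of duplications corrected.

The rest of this section specifies the model and reviews earlier work.
Section~\ref{sec:zero} treats codes that correct all error patterns, and
Section~\ref{sec:fraction} treats codes that correct a given fraction of errors.

\subsection{The Channel Model}

Fix integers $q\ge2$ and $\ell\ge1$, and let $r\in\{1,2,\ldots\}\cup\{\infty\}$.
The $(\ell,r)$-duplication channel takes a string $\tilde s_1\cdots\tilde s_n$
over $\{0,\ldots,q-1\}$ and, for each $i\ge\ell$, inserts $c_i$ copies of
$\tilde s_{i-\ell+1}\cdots\tilde s_i$ after $\tilde s_i$. Here the $c_i$ are
arbitrary integers with $0\le c_i\le r$. The \emph{number of errors} is
$\sum_i c_i$.

As in \cite{jain,kov}, we pass to the differences
$s_i=\tilde s_i-\tilde s_{i-\ell} \bmod q$, with $\tilde s_i=0$ for $i\le0$.
A duplication then becomes an insertion of $\ell$ zeros. We therefore work with
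the \emph{$(\ell,r)$-$0$-insertion channel}
\begin{equation}
  s_1s_2\cdots s_n\ \longmapsto\
  s_1\,0^{\ell c_1}\,s_2\,0^{\ell c_2}\cdots s_n\,0^{\ell c_n},
  \qquad 0\le c_i\le r .
\end{equation}

Feedback with delay $d\in\{0,1,\ldots\}$ means that, before choosing $s_{i+1}$,
the transmitter is shown the output produced by its first $i-d$ symbols.
Equivalently, $s_{i+1}$ is a function of the message and of
$c_1,\ldots,c_{i-d}$. The value $d=\infty$ stands for no feedback. The receiver
sees only the output string, and is not told which part of it came from which
input symbol.

The difference map and its inverse are causal, so they preserve the delay. The
only discrepancy between the two channels is that $c_1=\cdots=c_{\ell-1}=0$ in
the duplication channel. This has no effect on rates. A code for the
$0$-insertion channel works for the duplication channel. Conversely, in a code
for the duplication channel, at least a fraction $q^{-(\ell-1)}$ of the messages
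share their first $\ell-1$ symbols, and these symbols can be dropped.

\subsection{Terminology and Conventions}

A \emph{strategy} of length $n$ and delay $d$ specifies each $s_{i+1}$,
$0\le i<n$, as a function of $c_1,\ldots,c_{i-d}$. A \emph{code} assigns a
strategy to each of $M$ messages, and its rate is $\frac1n\log M$. Logarithms
are binary. The code \emph{corrects $k$ errors with list size $L$} if every
string can be produced, with at most $k$ errors, by at most $L$ messages. Unless
a list size is mentioned, $L=1$.

For $\tau>0$, let $C(\tau;d)$ be the $\limsup$, as $n\to\infty$, of the largest
rate of a code of length $n$ and delay $d$ that corrects $\tau n$ errors. The
\emph{zero-error capacity} $C_0(d)$ is defined in the same way, with no bound on
the number of errors. The dependence on $q,\ell,r$ is suppressed.

A \emph{block} $(\sigma,u)$ is a string $\sigma0^{u-1}$ with $\sigma\ne0$ and
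$u\ge1$. Every string is uniquely a run of zeros, possibly empty, followed by
blocks. The channel preserves the number of blocks and their first symbols.
Two functions of a positive integer $u$ will be used throughout:
\begin{equation}\label{eq:mf}
  m(u)\defeq r\min\{u,\ell+d\}+1,\qquad f(u)\defeq u+\ell\,m(u).
\end{equation}
We write $f^j$ for the $j$th iterate of $f$, with $f^0(u)=u$. If $r=\infty$,
then $m(u)=\infty$, and all terms involving $f^j$ with $j\ge1$ are omitted.

\subsection{Related Work and Main Results}

Without feedback, the zero-error capacity was found by Jain, Farnoud, Schwartz,
and Bruck \cite{jain} for $r=\infty$, and by Kova\v{c}evi\'c \cite{kov} for
finite $r$. For a linear number of duplications with $r=\infty$, bounds on the
rate are available; see \cite{goyal} and its references. The vanishing-error
capacity without feedback was recently determined for certain repetition laws
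of unbounded support \cite{kov26}.

Bouette, Pearson, Con, and Ribeiro \cite{bouette} study a different channel,
without feedback, which lengthens each run by a random amount independent of
its length. For $\ell=1$ and $d=0$, the threshold rule below gives the
duplication channel the same possible transitions as their channel with noise
in $\{0,\ldots,r\}$. In the binary case our zero-error code then reduces to
their run-length code. The geometric weights in our converse are analogous to
the worst-case noise distributions they identify.

The largest rate at which a fraction $\tau$ of errors can be corrected with
feedback was found for binary substitutions by Berlekamp \cite{berlekamp} and
Zigangirov \cite{zigangirov}. Maringer, Polyanskii, Vorobyev, and Welter
\cite{maringer} studied it for arbitrary insertions and deletions with
instantaneous feedback. The binary list-decoding capacity for arbitrary
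insertions was found in \cite{con}. These results do not determine the rates
for duplications, and we know of no earlier treatment of the duplication
channel with feedback.

Our first main result, Theorem~\ref{thm:zero}, gives $C_0(d)$ for all
parameters. The capacity formula of \cite{kov} is its case $d=\infty$. The
second, Theorem~\ref{thm:main}, gives $C(\tau;d)$ for all $\tau>0$ and all
finite $d$, as well as the list-decoding capacity for $d=\infty$. When $r$ is
finite, feedback with any finite delay achieves strictly more than list decoding
without feedback (Proposition~\ref{prop:delay}). We do not determine
$C(\tau;\infty)$ in general, but Proposition~\ref{prop:third} finds it for the
binary $(1,1)$ channel when $\tau\ge1/3$.

The main new ingredients are a lower bound on the number of outcomes of a
stopping rule (Lemma~\ref{lem:outcomes}) and an explicit pair of matching weight
sequences, \eqref{eq:primal} and \eqref{eq:dual}. The general techniques with
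which we combine them are credited where they are used.

\section{Error-Free Communication with Feedback}
\label{sec:zero}

In this section we construct zero-error feedback codes, bound the performance
of arbitrary stopping rules, and deduce the zero-error capacity.

\subsection{Zero-Error Codes and Their Decoding}
\label{sec:codes}

Consider first $q=2$, $\ell=r=1$, and $d=0$. To convey a block of length $u$,
the transmitter sends a one and then zeros until the received block has length
at least $u$. The received length is $u$ or $u+1$, whereas without feedback it
could be anything from $u$ to $2u$. Thus all the lengths $1,3,5,7,\ldots$ can be
used, in place of $1,3,7,15,\ldots$.

In general, number the symbols from the start of the current block, and write
$K_t=c_1+\cdots+c_t$, with $K_t=0$ for $t\le0$. The \emph{threshold rule} for
the \emph{nominal block} $(\sigma,u)$ sends $\sigma0^{t-1}$, where $t$ is the
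least positive integer such that
\begin{equation}\label{eq:threshold}
  t\equiv u\pmod\ell\qquad\text{and}\qquad t+\ell K_{t-d}\ge u .
\end{equation}
This test uses only information available with delay $d$.

\begin{lemma}\label{lem:threshold}
The threshold rule sends $t\le u$ symbols. The received block is
$(\sigma,u+e\ell)$, where $0\le e<m(u)$ and $e\le K_t$.
\end{lemma}
\begin{IEEEproof}
The value $t=u$ satisfies \eqref{eq:threshold}, so $t\le u$. The received length
$t+\ell K_t$ is at least $u$ and is congruent to $u$ modulo $\ell$. It therefore
equals $u+e\ell$ with $0\le e\le K_t\le rt\le ru$. If $t\le\ell$, then also
$e\le r\ell$. If $t>\ell$, the test failed at $t-\ell$, so
$t-\ell+\ell K_{t-\ell-d}\le u-\ell$. Hence
$e\le K_t-K_{t-\ell-d}\le r(\ell+d)$.
\end{IEEEproof}

We now select lengths greedily in each residue class, as in \cite{kov}. Let
\begin{equation}
  \B\defeq\{f^j(i): 1\le i\le\ell,\ j\ge0\}.
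\end{equation}
By \eqref{eq:mf}, the sets $\{u+e\ell:0\le e<m(u)\}$, $u\in\B$, partition the
positive integers. Take as messages all sequences of nominal blocks with lengths
in $\B$ and total length at most $n-1$. Send the blocks by the threshold rule,
and fill the remaining positions with $10\cdots0$.

The decoder discards the last received block. It replaces every other received
length by the least element of the part of the partition that contains it. By
Lemma~\ref{lem:threshold}, this recovers the message under every error pattern.

\subsection{Stopping Rules}

A general strategy may end a block in a way that depends on the whole observed
history. Define a \emph{stopping rule with delay $d$} to be a bounded function
$T\ge1$ of the error sequence $(c_1,c_2,\ldots)$, with integer values, such that
the truth of $T\le t$ depends only on $c_1,\ldots,c_{t-d}$. Its \emph{outcome}
is the received length $T+\ell K_T$. For each possible outcome $y$, let
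$\kappa(y)$ be the least number of errors $K_T$ with which it occurs. The next
lemma says that no rule can confine the effect of a few errors to a smaller set
of outcomes than the threshold rule does.

\begin{lemma}\label{lem:outcomes}
Let $T$ be a stopping rule with delay $d$, and let $u=T(0,0,\ldots)$. For every
integer $k$ with $0\le k<m(u)$, at least $k+1$ outcomes $y$ satisfy
$\kappa(y)\le k$.
\end{lemma}
\begin{IEEEproof}
We may assume that $r$ is finite, since for $r=\infty$ we can restrict the
errors to $c_i\le\max\{k,1\}$.

Suppose first that $d=0$. View an error sequence as a walk on the integers with
positions $t+\ell K_t$. A step of \emph{weight} $c\in\{0,\ldots,r\}$ has length
$1+c\ell$. Put $h=\min\{u,\ell\}$, so that $k\le rh$. Let
$F=\{y:\kappa(y)\le k\}$, and assume for a contradiction that $|F|\le k$.

Consider the $rh+1$ integers
\[
  u\qquad\text{and}\qquad p+1+c\ell\quad(u-h\le p<u,\ 1\le c\le r).
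\]
They are distinct, they lie in $[u,u+r\ell]$, and each can be reached in one
step from a position in $\{0,\ldots,u-1\}$. The arithmetic progressions of
difference $1+r\ell$ starting at these integers are pairwise disjoint, so one of
them misses $F$. Follow it with steps of weight $r$ until it has passed all of
$F$, and then use steps of weight zero. We obtain a position $p<u$ and an
infinite walk from $p$, of finite total weight, whose positions after $p$ avoid
$F$. Among all such walks from $p$, choose one of least weight.

Suppose that this walk steps from $b$ to $b+1+c\ell$ with $c\ge1$. We claim that
each of the $c$ intervals
\[
  I_j=\{b+j\ell+1,\ldots,b+(j+1)\ell\},\qquad 0\le j<c,
\]
meets $F$. Otherwise we could enter $I_j$ by a step of weight $j$, cross it by
$\ell-1$ steps of weight zero, and reach $b+1+c\ell$ by a step of weight
$c-1-j$. This would lower the total weight by one. The intervals obtained from
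all the steps are disjoint, so the total weight is at most $|F|\le k$.

Now precede the walk by $p$ steps of weight zero. Since $p<u$, the rule stops on
the resulting error sequence at a time greater than $p$. Its outcome is outside
$F$ and occurs with at most $k$ errors, contradicting the definition of $F$.

Let $d$ now be arbitrary. If $u\le d$, then $T$ is identically $u$, and
$\kappa(u+e\ell)=e$ for $0\le e\le ru=m(u)-1$. If $u>d$, then $T>d$ for every
error sequence, and $T'=T-d$ is a stopping rule with delay zero. Because
$m(u)-1=r\min\{u-d,\ell\}+rd$, we can write $k=k_1+k_2$ with
$0\le k_1\le r\min\{u-d,\ell\}$ and $0\le k_2\le rd$. The set $F'$ of outcomes
of $T'$ that need at most $k_1$ errors has at least $k_1+1$ elements. The errors
on the $d$ symbols after time $T'$ can be chosen freely without changing $T$.
Hence every element of $F'+\{d,d+\ell,\ldots,d+k_2\ell\}$ is an outcome of $T$
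that needs at most $k$ errors. This sumset has at least $|F'|+k_2\ge k+1$
elements.
\end{IEEEproof}

\subsection{Zero-Error Capacity}

For $0\le x<1$ and $0\le z\le1$, put $\zeta=x^\ell z$ and define
\begin{equation}\label{eq:V}
  g_u\defeq\sum_{j\ge0}\zeta^{(f^j(u)-u)/\ell},\qquad
  V_d(x,z)\defeq(q-1)\Bigg(\sum_{u=1}^{\ell}x^ug_u
       +(1-z)\sum_{u>\ell}x^ug_u\Bigg).
\end{equation}
The variable $x$ accounts for transmitted symbols. The variable $z$ accounts
for errors and will be needed in Section~\ref{sec:fraction}. At $z=1$ we have
$V_d(x,1)=(q-1)\sum_{u\in\B}x^u$. We record two ways of expanding $V_d$, one for
constructions and one for upper bounds.

First write $V_d(x,z)=(q-1)\sum_{u\ge1}a_ux^u$, where $a_u=a_u(z)\ge0$. By
\eqref{eq:V}, $a_y=1$ for $y\le\ell$, and
$a_y=1-z+\sum_{u:f(u)=y}a_uz^{m(u)}$ for $y>\ell$. It follows that
\begin{equation}\label{eq:primal}
  \sum_{\substack{u\ge1,\ 0\le e<m(u)\\ u+e\ell=y}}a_uz^e=1
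  \qquad\text{for every }y\ge1 .
\end{equation}
Indeed, the left side $S_y$ equals $1$ for $y\le\ell$, and for $y>\ell$,
\[
  S_y=a_y+zS_{y-\ell}-\sum_{u:f(u)=y}a_uz^{m(u)}=1-z+zS_{y-\ell}.
\]
In particular, $1-z\le a_u\le1$. Thus $V_d$ is continuous and strictly
increasing in $x$. It tends to infinity as $x\to1$, except when $r=\infty$ and
$z=1$, in which case it is the polynomial $(q-1)(x+\cdots+x^\ell)$. The equation
\begin{equation}
  V_d(x,z)=1
\end{equation}
therefore has a unique solution $x=\rho_d(z)\in[1/q,1]$, which is continuous in
$z\in[0,1]$. It is less than $1$ unless $(q,\ell,r,z)=(2,1,\infty,1)$.

For the second expansion, let $\gamma_y\defeq g_y-\zeta g_{y+\ell}$. Then
$V_d(x,z)=(q-1)\sum_{y\ge1}x^y\gamma_y$, and telescoping gives
\begin{equation}\label{eq:dual}
  \sum_{0\le e<m(u)}\gamma_{u+e\ell}\,\zeta^e
  =g_u-\zeta^{m(u)}g_{f(u)}=1\qquad\text{for every }u\ge1 .
\end{equation}
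The exponent $(f^j(u)-u)/\ell=\sum_{i<j}m(f^i(u))$ is nondecreasing in $u$, so
$g_u$ is nonincreasing, and $\gamma_y\ge(1-\zeta)g_y>0$. For finite $d$, $g_y$
is constant on $y\ge\ell+d$. On that range $\gamma_y$ therefore takes its
minimum value $\gamma_*\defeq(1-\zeta)g_{\ell+d}$.

\begin{lemma}\label{lem:weights}
Let $0<x<1$ and $0<z\le1$. Every stopping rule with delay $d$ satisfies
$\sum_y\gamma_y\zeta^{\kappa(y)}\ge1$, where the sum is over its outcomes.
\end{lemma}
\begin{IEEEproof}
Let $u=T(0,0,\ldots)$. If $u\le d$, the rule is constant, and the sum is the one
in \eqref{eq:dual}. If $u>d$, use Lemma~\ref{lem:outcomes} to choose
successively distinct outcomes $y_0=u,y_1,y_2,\ldots$ with $\kappa(y_e)\le e$
for $0\le e<m(u)$. The sum is then at least
$\gamma_u+\gamma_*\sum_{1\le e<m(u)}\zeta^e$. This equals $1$ by
\eqref{eq:dual}, because $u+e\ell>\ell+d$ for $e\ge1$.
\end{IEEEproof}

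We pass from one block to whole strategies by a weighted counting argument, in
the manner of Shannon's bound for feedback \cite{shannon}.

\begin{lemma}\label{lem:popular}
Let $0<x<1$ and $0<z\le1$ satisfy $V_d(x,z)\le1$. For any family of $M\ge1$
strategies of length $n$ and delay $d$, there are an integer $k\ge0$ and a
string of length $n+k\ell$ that can be produced by at least
$Mx^nz^{-k}/(n+1)^2$ members of the family.
\end{lemma}
\begin{IEEEproof}
For $\by=0^{y_0}\sigma_10^{y_1-1}\cdots\sigma_w0^{y_w-1}$, with
$\sigma_i\neq0$, put $Q(\by)=\prod_{i=1}^wx^{y_i}\gamma_{y_i}$. Let
$\mathcal Y$ be the set of strings with $y_0\le n$ and $w\le n$. Since
$V_d(x,z)\le1$, we have $\sum_{\by\in\mathcal Y}Q(\by)\le(n+1)^2$. Write
$k(\by)=(|\by|-n)/\ell$. We claim that every strategy satisfies
\begin{equation}\label{eq:cover}
  \sum_{\by}Q(\by)z^{k(\by)}\ge x^n ,
\end{equation}
where the sum is over its possible outputs in $\mathcal Y$.

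We first prove this by induction on $n$ for strategies that are empty or begin
with a nonzero symbol. For $n=0$ both sides are $1$. Otherwise, the length of
the first transmitted block is a stopping rule with delay $d$. For each outcome
$y$, fix an error pattern on that block that yields $y$ with $\kappa(y)$ errors.
The block then uses $y-\ell\kappa(y)$ input symbols. With this pattern fixed,
the rest of the transmission is a strategy with delay $d$ that is empty or
begins with a nonzero symbol. Different values of $y$ give different outputs.
By induction and Lemma~\ref{lem:weights}, the sum in \eqref{eq:cover} is at
least
\[
  \sum_yx^y\gamma_y\,z^{\kappa(y)}\,x^{n-y+\ell\kappa(y)}
  =x^n\sum_y\gamma_y\zeta^{\kappa(y)}\ge x^n .
\]
For an arbitrary strategy, make no errors on its initial zeros. If there are
$y_0$ of them, the case just proved gives the bound $x^{n-y_0}\ge x^n$.

Let $N(\by)$ be the number of members of the family that can produce $\by$.
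Summing \eqref{eq:cover} over the family gives
$\sum_{\by\in\mathcal Y}Q(\by)z^{k(\by)}N(\by)\ge Mx^n$. Hence
$z^{k(\by)}N(\by)\ge Mx^n/(n+1)^2$ for some $\by$.
\end{IEEEproof}

\begin{theorem}\label{thm:zero}
For all $q\ge2$, $\ell\ge1$, $1\le r\le\infty$, and $0\le d\le\infty$, the
zero-error capacity of the $(\ell,r)$-duplication channel with feedback delay
$d$ is $C_0(d)=-\log\rho$, where $\rho=\rho_d(1)$ is the positive solution of
\begin{equation}\label{eq:zero}
  (q-1)\sum_{i=1}^{\ell}\sum_{j\ge0}x^{f^j(i)}=1 .
\end{equation}
\end{theorem}
\begin{IEEEproof}
The number of sequences of blocks with lengths in $\B$ and total length at most
$n$ is the coefficient of $x^n$ in $(1-x)^{-1}(1-V_d(x,1))^{-1}$. This series
has radius of convergence $\rho$, so the codes of Section~\ref{sec:codes} give
$C_0(d)\ge-\log\rho$. Conversely, Lemma~\ref{lem:popular} with $z=1$ and
$x\uparrow\rho$ shows that a zero-error code has at most $(n+1)^2\rho^{-n}$
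messages.
\end{IEEEproof}

For finite $r$ and $d=\infty$ we have $f^j(i)=((ri+1)(r\ell+1)^j-1)/r$, and
\eqref{eq:zero} is the equation of \cite[Thm.~2]{kov}. For finite $r$ and $d$,
the sequence $f^j(i)$ grows in the same way until it reaches $\ell+d$, and is an
arithmetic progression from then on. Consequently, $\rho$ is algebraic. For
$\ell=1$ and $d=0$, the equation is simply
\begin{equation}
  (q-1)x+x^{r+1}=1 .
\end{equation}
For $q=2$ and $r=1$ this gives $C_0(0)=\log\varphi$, where
$\varphi=(1+\sqrt5)/2$.

\begin{remark}[Adapting only between blocks]\label{rem:blocks}
Suppose that the transmitter knows all earlier errors when it starts a block,
but must fix the length of the block at that moment. Every stopping rule in the
proof of Lemma~\ref{lem:popular} is then constant, so the proof applies with the
weights for $d=\infty$. The zero-error capacity remains $C_0(\infty)$. Any gain
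from feedback thus requires decisions made inside a block.
\myqed
\end{remark}

\section{Correcting a Given Fraction of Duplications}
\label{sec:fraction}

We now limit the number of errors to $\tau n$. The lengths outside $\B$ become
useful, and the parameter $z$ controls how often they are used. Define
\begin{equation}\label{eq:R}
  R(\tau;d)\defeq\max_{0<z\le1}\ \big(\tau\log z-\log\rho_d(z)\big).
\end{equation}
The maximum exists because $\rho_d$ is continuous and at least $1/q$.

\begin{theorem}\label{thm:main}
Let $q\ge2$, $\ell\ge1$, $1\le r\le\infty$, and $0<\tau<\infty$.
\begin{itemize}
\item[(a)] For $0\le d\le\infty$, codes with delay $d$ that correct $\tau n$
errors with list size $2^{o(n)}$ have asymptotic rate at most $R(\tau;d)$.
\item[(b)] For every finite $d$, $C(\tau;d)=R(\tau;d)$.
\item[(c)] Without feedback, every rate below $R(\tau;\infty)$ is achieved by
codes that correct $\tau n$ errors with a list size independent of $n$.
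\end{itemize}
\end{theorem}

\subsection{The Upper Bound}

As in Berlekamp's volume argument \cite{berlekamp}, we build the output piece by
piece so that many messages remain consistent with it. A fixed value of $z$ in
Lemma~\ref{lem:popular} would not control the number of errors spent. We
therefore lower $z$ when errors are spent too fast and raise it when they are
spent too slowly. The update and its quadratic potential are the virtual-queue
technique of \cite{neely}.

\begin{IEEEproof}[Proof of Theorem~\ref{thm:main}(a)]
Write $R=R(\tau;d)\ge0$. Fix $\varepsilon\in(0,1)$, $\eta>0$, and an integer
$\Delta\ge1$. Consider a code with $M_0$ messages and list size $L$. Divide the
initial part of the transmission into $J=\lfloor(1-\varepsilon)n/\Delta\rfloor$
segments of $\Delta$ symbols, and set $\mu_1=0$.

Before segment $j$ we have $M_{j-1}\ge1$ surviving messages. Each has its own
fixed error pattern on the earlier segments, and all have produced the same
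output. On segment $j$ they define $M_{j-1}$ strategies of length $\Delta$ and
delay $d$. Apply Lemma~\ref{lem:popular} with $z=2^{-(\varepsilon+\mu_j)}$ and
$x=\rho_d(z)$. It gives a string of length $\Delta+k_j\ell$. Keep the $M_j$
messages that can produce this string, fix a suitable error pattern for each,
and put
\[
  \delta_j=k_j-\tau\Delta,\qquad \mu_{j+1}=\max\{0,\mu_j+\eta\delta_j\}.
\]
By \eqref{eq:R}, $-\log x\le R+\tau(\varepsilon+\mu_j)$. The lemma therefore
gives
\begin{equation}\label{eq:step}
  0\le\log\frac{M_{j-1}}{M_j}\le A-(\varepsilon+\mu_j)\delta_j,
  \qquad A\defeq\Delta R+2\log(\Delta+1).
\end{equation}
In particular $-\tau\Delta\le\delta_j\le A/\varepsilon$, so
$|\delta_j|\le D\defeq\max\{\tau\Delta,A/\varepsilon\}$. Since
$\mu_{j+1}^2\le\mu_j^2+2\eta\mu_j\delta_j+\eta^2D^2$, it follows from
\eqref{eq:step} that
\[
  \log\frac{M_{j-1}}{M_j}+\frac{\mu_{j+1}^2-\mu_j^2}{2\eta}
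  \le A'\defeq A+\varepsilon\tau\Delta+\frac{\eta D^2}{2}.
\]
Summing over $j$, we obtain
\begin{equation}\label{eq:total}
  \log\frac{M_0}{M_J}+\frac{\mu_{J+1}^2}{2\eta}\le JA' .
\end{equation}
Both terms on the left are nonnegative, so $\mu_{J+1}=O(\sqrt n)$. As
$\eta\delta_j\le\mu_{j+1}-\mu_j$, the number of errors used is
\[
  \sum_{j=1}^Jk_j\le\tau J\Delta+\frac{\mu_{J+1}}{\eta}
  \le(1-\varepsilon)\tau n+O(\sqrt n),
\]
which is at most $\tau n$ for large $n$. Make no errors on the remaining
$n-J\Delta$ symbols. The list-size condition then gives
$M_J\le Lq^{n-J\Delta}$. With \eqref{eq:total} and $L=2^{o(n)}$, this bounds the
asymptotic rate by
\[
  R+\frac{2\log(\Delta+1)}{\Delta}+\varepsilon(\tau+\log q)
  +\frac{\eta D^2}{2\Delta}.
\]
Let $\eta\to0$, then $\varepsilon\to0$, and then $\Delta\to\infty$.
\end{IEEEproof}

\subsection{Encoding and Decoding}

The transmitter will send part of its data, observe the output, and add a
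description of the receiver's resulting uncertainty to the data still to be
sent. This idea goes back to Ahlswede \cite{ahlswede}; see also \cite{ooi}. We
store the pending data in a single integer, as in asymmetric numeral systems
\cite{duda} and their use in bits-back coding \cite{townsend}. Identity
\eqref{eq:primal} will let us bound the progress made in terms of just the
nominal length sent and the number of errors, wherever those errors occur.

Fix $z\in(0,1)$ and $x=\rho_d(z)$. Then $P(\sigma,u)\defeq a_ux^u$ is a
probability distribution on nominal blocks. By \eqref{eq:primal}, each received
block $(\sigma,y)$ also determines a probability distribution on nominal blocks.
It gives mass $a_uz^e>0$ to $(\sigma,u)$ whenever $y=u+e\ell$ with
$0\le e<m(u)$. Extend both distributions to tuples of blocks by taking products,
and denote the one determined by a received tuple $\omega'$ by $W_{\omega'}$. If
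a nominal tuple $\omega$ of total length $U$ is received as a tuple $\omega'$ of
total length $U+E\ell$, the factors $a_u$ cancel:
\begin{equation}\label{eq:ratio}
  \frac{P(\omega)}{W_{\omega'}(\omega)}=x^Uz^{-E}.
\end{equation}

Given a probability distribution $p$ on a countable set, list all pairs
$(\omega,j)$ with $p(\omega)>0$ and $j\in\{1,2,\ldots\}$ in nondecreasing order
of $j/p(\omega)$, breaking ties in a fixed way. Let $\langle\omega,j\rangle_p$
be the position of $(\omega,j)$ in this list.

\begin{lemma}\label{lem:pairing}
The map $\langle\cdot,\cdot\rangle_p$ is a bijection onto the positive integers,
and $\langle\omega,j\rangle_p\le j/p(\omega)$. There is a positive integer
$N_0=N_0(p)$ such that $j/p(\omega)\le2\langle\omega,j\rangle_p$ whenever
$\langle\omega,j\rangle_p>N_0$.
\end{lemma}
\begin{IEEEproof}
The number of pairs with $j/p(\omega)\le\theta$ is
$\nu(\theta)=\sum_\omega\lfloor\theta p(\omega)\rfloor\le\theta$. This proves
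the first sentence. By dominated convergence, $\nu(\theta)/\theta\to1$. Choose
$N_0$ so that $\nu(3\theta/4)\ge\theta/2$ for $\theta>N_0$. A pair whose
position exceeds $N_0$ has $\theta=j/p(\omega)>N_0$, and is preceded by at least
$\nu(3\theta/4)\ge\theta/2$ pairs.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:main}(b)]
Put $\lambda=-\log x>0$. By part (a) and the continuity of $\rho_d$, it suffices
to achieve every positive rate $R'<\lambda+\tau\log z$, for each $z\in(0,1)$.
Let $M=\lfloor2^{nR'}\rfloor$. Fix a large integer $B>1/\lambda$, regard $P$ as
a distribution on $B$-tuples, and let $N_0=N_0(P)$.

\emph{Encoding.} The transmitter holds a positive integer $N$, initially the
message in $\{1,\ldots,M\}$. While $N>N_0$, it performs the following round.
\begin{enumerate}
\item Write $N=\langle\omega,j\rangle_P$.
\item Send the $B$ blocks of $\omega$ by the threshold rule, followed by $d$
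ones. The transmitter now knows the received version $\omega'$ of $\omega$.
\item Replace $N$ by $\langle\omega,j\rangle_{W_{\omega'}}$.
\end{enumerate}
By Lemma~\ref{lem:threshold}, $W_{\omega'}(\omega)>0$, so the last step is
defined. Given $\omega'$, the new value of $N$ determines the old one. By
Lemma~\ref{lem:pairing} and \eqref{eq:ratio}, the new value is at most
$2Nx^Uz^{-E}$. Here $E$ is at most the number of errors in the round, again by
Lemma~\ref{lem:threshold}.

Consider any error sequence with at most $\tau n$ errors, extended by zeros
beyond time $n$. Suppose that the first $i$ rounds have total nominal length
$\Lambda$. Then $i\le\Lambda/B$ and $1\le M2^ix^\Lambda z^{-\tau n}$. These
rounds therefore use at most
\[
  \Lambda+id\ \le\ \frac{1+d/B}{\lambda-1/B}\,(R'-\tau\log z)\,n
\]
symbols. For large $B$ this is at most $(1-\varepsilon)n$, for some fixed
$\varepsilon>0$. Hence the rounds end within $(1-\varepsilon)n$ symbols, with
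$N\le N_0$.

\emph{Termination.} The receiver must learn the final value of $N$ and the place
where the rounds ended. Call a received block \emph{long} if its length is at
least $h=\lceil\sqrt n\,\rceil$. The transmitter sends the marker $10^{h-1}$,
which is received as a long block. Let $b$ be the number of long received blocks
before the marker. Then $b\le(1+\ell\tau)\sqrt n$. For large $n$ we have
$h\ge d$, so the transmitter knows $b$ once the marker has been sent.

Identify the possible pairs $(b,N)$ with residues modulo
$H=N_0(\lfloor(1+\ell\tau)\sqrt n\rfloor+1)$. The transmitter sends between $1$
and $H$ further ones, so that the total number of nonzero symbols sent
represents $(b,N)$ modulo $H$. The marker and these ones take $O(\sqrt n)$
symbols, so they fit when $n$ is large. The remaining positions are filled with
zeros.

\emph{Decoding.} The channel preserves the number of nonzero symbols, so the
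receiver obtains $(b,N)$. The marker is the $(b+1)$st long block. The receiver
splits the blocks before it into groups of $B+d$, and reads off the tuple
$\omega'$ of each round. Starting from the final value of $N$, it undoes the
rounds in reverse order and arrives at the message.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:main}(c)]
Let $d=\infty$, so that nominal blocks are sent as they are. Again it suffices
to fix $z\in(0,1)$ and achieve every positive $R'<\tau\log z-\log x$. Draw
blocks independently from $P$, and let $\pi_n$ be the probability that some
initial sequence of them has total length exactly $n$. The block length has
finite mean and equals $1$ with positive probability. By the renewal theorem
\cite[Ch.~XIII]{feller}, $\pi_n$ converges to the reciprocal of this mean.

Choose $M=\lfloor2^{nR'}\rfloor$ codewords independently, giving each
concatenation $\omega$ of blocks of total length $n$ the probability
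$P(\omega)/\pi_n$. Fix a string of length $n+k\ell$ with $k\le\tau n$. By
\eqref{eq:ratio}, the probability that a random codeword can produce it is at
most $x^nz^{-\tau n}/\pi_n$. For some $\varepsilon>0$ and all large $n$, this is
at most $2^{-\varepsilon n}/M$. The probability that $L+1$ of the codewords can
produce the string is thus at most $2^{-\varepsilon n(L+1)}$. There are at most
$q^{(1+\ell\tau)n+1}$ strings to consider. A union bound completes the proof
when $\varepsilon(L+1)>(1+\ell\tau)\log q$.
\end{IEEEproof}

\subsection{Properties and Numerical Values of the Capacity}

For $r=\infty$ we have $V_d(x,z)=(q-1)x(1-x^\ell z)/(1-x)$, which does not
depend on $d$. For finite $r$, every additional symbol of delay costs rate.

\begin{proposition}\label{prop:delay}
Let $r$ be finite and $\tau>0$. The quantities $C_0(d)$ and $R(\tau;d)$ are
strictly decreasing in $d$. As $d\to\infty$, they converge to $C_0(\infty)$ and
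$R(\tau;\infty)$, respectively.
\end{proposition}
\begin{IEEEproof}
Let $d<d'\le\infty$, $0<x<1$, and $0<z\le1$. Use primes for quantities belonging
to $d'$. Multiplying $x^y\gamma_y$ by identity \eqref{eq:primal} for $d'$ and
summing over $y$ gives
\[
  V_d(x,z)=(q-1)\sum_{u\ge1}a'_ux^u
  \sum_{0\le e<m'(u)}\gamma_{u+e\ell}\,\zeta^e .
\]
We have $m'(u)\ge m(u)$, with strict inequality for $u>\ell+d$, and infinitely
many $a'_u$ are positive. By \eqref{eq:dual}, $V_d(x,z)>V_{d'}(x,z)$, and so
$\rho_d(z)<\rho_{d'}(z)$. Taking $z=1$, or the maximizer in \eqref{eq:R} for
$d'$, proves strict monotonicity.

The coefficients $a_u$ for the delays $d$ and $\infty$ lie in $[0,1]$ and agree
for $u\le d$. Also $\partial V_d/\partial x\ge1$. With
$x_0=\max_z\rho_\infty(z)<1$, it follows that
$\rho_\infty(z)-\rho_d(z)\le(q-1)x_0^{d+1}/(1-x_0)$ for all $z$. This proves
convergence.
\end{IEEEproof}

Table~\ref{tab:values} gives values obtained from \eqref{eq:zero}. In these
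examples most of the gain is lost after a delay of two symbols.

\begin{table}[h]
\centering
\caption{Zero-error capacity $C_0(d)$ for $q=2$ and $\ell=1$, in bits per symbol}
\label{tab:values}
\begin{tabular}{c|ccccc}
       & $d=0$ & $d=1$ & $d=2$ & $d=3$ & $d=\infty$ \\ \hline
 $r=1$ & 0.694 & 0.641 & 0.610 & 0.607 & 0.602 \\
 $r=2$ & 0.551 & 0.507 & 0.487 & 0.476 & 0.476
\end{tabular}
\end{table}

For the two basic binary channels, the maximum in \eqref{eq:R} has a closed
form.

\begin{proposition}\label{prop:closed}
Let $q=2$, $\ell=1$, and $\tau>0$.
\begin{itemize}
\item[(a)] If $r=\infty$ and $d$ is finite, then
$C(\tau;d)=(1+2\tau)\big(1-h_2\big(\tfrac{\tau}{1+2\tau}\big)\big)$, where $h_2$
is the binary entropy function.
\item[(b)] If $r=1$ and $d=0$, put $\tau^*=(3\sqrt5-5)/10\approx0.171$. Then
$C(\tau;0)=\log\varphi$ for $\tau\ge\tau^*$. For $\tau<\tau^*$,
\[
  C(\tau;0)=\tau\log\frac{2x-1}{x(1-x)}-\log x,\qquad
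  x=\frac{3+2\tau-\sqrt{1-4\tau-4\tau^2}}{4(1+\tau)} .
\]
\end{itemize}
\end{proposition}
\begin{IEEEproof}
In case (a), the equation $V_d(x,z)=1$ reads $z=(2x-1)/x^2$, with
$1/2<x\le1$. The function $\tau\log z-\log x$ is maximized at
$x=(1+2\tau)/(2+2\tau)$, where it has the stated value.

In case (b), $V_0(x,z)=x/((1-x)(1+xz))$, so $z=(2x-1)/(x(1-x))$, with
$1/2<x\le1/\varphi$. The derivative of $\tau\log z-\log x$ with respect to $x$
has the sign of
\[
  \tau\Big(\frac1{2x-1}+\frac{x}{1-x}\Big)-1 .
\]
On this interval the expression in parentheses decreases from $\infty$ to
$1/\tau^*$. The maximum is therefore at $1/\varphi$ when $\tau\ge\tau^*$.
Otherwise it is at the zero of the derivative, which is the stated $x$.
\end{IEEEproof}

Thus, with instantaneous feedback in the binary $(1,1)$ channel, duplicating
about $17\%$ of the symbols is as harmful as duplicating any number of them.
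The upper bound shows that a similar saturation occurs without feedback.

\begin{proposition}\label{prop:third}
For $q=2$ and $\ell=r=1$, we have $C(\tau;\infty)=C_0(\infty)\approx0.602$ for
all $\tau\ge1/3$. That is, the codes of \cite{kov} have optimal rate even among
codes required to correct only $n/3$ duplications.
\end{proposition}
\begin{IEEEproof}
Here $f(u)=2u+1$, $\B=\{1,3,7,\ldots\}$, and
$\rho=\rho_\infty(1)\approx0.658627$. By Theorem~\ref{thm:main}(a), it suffices
to show that $R(1/3;\infty)\le-\log\rho$. This holds if
$V_\infty(\rho\theta,\theta^3)\le1$ for $0<\theta<1$. Since
$\sum_{b\in\B}\rho^b=1$, formula \eqref{eq:V} gives
$1-V_\infty(\rho\theta,\theta^3)=(1-\theta)(F(\theta)-G(\theta))$, where
\[
  F(\theta)=\sum_{b\in\B}\rho^b(1+\theta+\cdots+\theta^{4b-4}),\qquad
  G(\theta)=(1+\theta+\theta^2)\sum_{u\ge2}\sum_{j\ge0}
            \rho^{f^j(u)}\theta^{4f^j(u)-3u}.
\]
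Let $F_i$ and $G_i$ be the sums of the coefficients of degree at most $i$, so
that $(F-G)/(1-\theta)=\sum_{i\ge0}(F_i-G_i)\theta^i$. The rest is a finite
numerical check.

We have $F_i=1+i(1-\rho)$ for $i\le8$, and $F_i=F_8+(i-8)(1-\rho-\rho^3)$ for
$8\le i\le24$. Thus $F_{24}>4.62$, whereas
\[
  G(1)=3\sum_{j\ge0}\frac{\rho^{3\cdot2^j-1}}{1-\rho^{2^j}}<4.51 .
\]
Hence $F_i>G_i$ for $i\ge24$. In degrees below $24$, $G$ agrees with
\[
  (1+\theta+\theta^2)\Big(\sum_{u\ge2}\rho^u\theta^u+\rho^5\theta^{14}
  +\rho^7\theta^{19}\Big).
\]
Evaluating the partial sums gives $F_0-G_0=1$ and $F_i-G_i>-0.01$ for
$1\le i\le23$; the least value is $F_6-G_6\approx-0.004$. Therefore
$\sum_i(F_i-G_i)\theta^i\ge1-0.23>0$.
\end{IEEEproof}

\end{document}
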